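# Set intersection problems for hypersurfaces: How far memory can take projection methods beyond the Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n\ge 2$ hypersurfaces in $\mathbb R^n$ that meet at a point with linearly independent normals. Projecting onto all of them and intersecting the tangent hyperplanes is a form of the Newton method, and has order two. We study how much can be gained by remembering earlier projections. We allow every deterministic method that projects points from a fixed neighborhood of the solution.

If each iteration makes one projection onto each set simultaneously, then the optimal R-order for $C^s$ hypersurfaces, $s=2,3,4$, is exactly the root $t\ge2$ of $t^{n-1}(t-2)=s-2$. Further smoothness, even analyticity, adds at most $8\cdot4^{-n}$. The optimal order for analytic hypersurfaces is therefore $2+(4+o(1))2^{-n}$.

If the projections are made one at a time, in any order, then the optimal order per $n$ projections lies between $2+(\ln 2)/n$ and $2+O((\ln n)/n)$. This holds for $n\ge3$ and every smoothness class from $C^3$ to analytic.

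## 1. Introduction

Let $K_1,\dots,K_m\subset\mathbb R^n$ be closed sets that have a common point and are accessible through their projection maps. The *Set Intersection Problem* asks for such a point:
$$\text{(SIP):}\qquad\text{find } x\in K_1\cap\dots\cap K_m .$$
We treat the case that corresponds to a square nonsingular system of equations. Here $m=n$, and the sets are hypersurfaces whose normals at the solution are linearly independent.

### 1.1. Fast projection methods

For nonconvex sets, local linear convergence of alternating projections was proved in [LM08, LLM09]. Pang [P12, P15] accelerates the method by intersecting the halfspaces or hyperplanes that the projections generate.

Two sources of speed appear in [P15]. The first is *mass projection*, where all the sets are projected onto at once. For smooth hypersurfaces this is a geometric Newton method, with quadratic convergence [P15, Theorem 4.5]. The second is *memory*: keeping old halfspaces gives an arbitrarily fast multiple-term linear rate for super-regular sets [P15, Theorem 5.3].

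Later work gives quadratic rates for the intersection of a manifold and an affine space when tangent spaces are available [SS16, ZC26]. Superlinear rates for sharp semismooth problems are obtained in [CD22]. These results do not say whether order two is the limit for smooth sets, or what the two devices of [P15] can achieve together.

### 1.2. Memory in the solution of equations

For one equation in one unknown, the answer is classical. Hermite interpolation of old values and derivatives raises the order of the Newton method from 2 towards 3 [T64]. Brent, Winograd and Wolfe [BWW73] proved that no method with this information exceeds 3.

In several variables, Woźniakowski [W74] showed that memory does not raise the order of stationary methods when the order must hold for arbitrary positions of the old points. This does not restrict a method that places its points deliberately. Indeed, secant and quasi-Newton methods profit from well-placed old data [J79, GSW08], and tensor methods use old data to build a quadratic term [SF84]. Order barriers for a fixed budget of function and Jacobian evaluations are studied in [C26]. We know of no earlier determination of the best order above two for adaptive methods with unlimited memory in several variables.

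### 1.3. Contributions of this paper

For an integer $s\ge2$, and for the symbol $\omega$ that stands for analytic sets, define $\tau_s,\tau_\omega\in[2,\infty)$ by
$$\tau_s^{\,n-1}(\tau_s-2)=s-2,\qquad \tau_\omega^{\,n-1}(\tau_\omega-2)=\tau_\omega. \tag{1.1}$$

| $n$ | $\tau_3$ | $\tau_4$ | $\tau_\omega$ |
|---|---|---|---|
| 2 | 2.414 | 2.732 | 3 |
| 3 | 2.206 | 2.359 | 2.414 |
| 4 | 2.107 | 2.190 | 2.206 |
| 5 | 2.056 | 2.102 | 2.107 |

All our results concern the deterministic local methods of Definition 2.4, whose memory and arithmetic are unlimited.

In Section 3, we give a mass projection algorithm of order $\tau_s$ for $s=2,3,4$. In Sections 4 and 5, we prove the main result: no mass projection method has order above $\tau_s$ for $C^s$ hypersurfaces, or above $\tau_\omega$ for analytic ones. The algorithm is thus optimal for $s\le4$. It is within $8\cdot4^{-n}$ of optimal for all smoother classes.

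In Section 6, we let the projections be made one at a time. The gain over order two, per $n$ projections, is still $O((\ln n)/n)$. However, for $n\ge3$ and $C^3$ sets, a cyclic method gains $(\ln2)/n$. For $n\ge5$, its order exceeds that of every mass projection method.

### 1.4. Notation

Throughout, $n\ge2$ and $d=n-1$. We write $\mathbb B(x,r)$ for a closed Euclidean ball, $P_C$ for the projection onto $C$, and $\operatorname{dist}(\cdot,C)$ for the distance to $C$.

## 2. Preliminaries

This section fixes the classes of problems and of methods.

Fix linearly independent unit vectors $\nu_1,\dots,\nu_n$, and let $N$ be the matrix with these rows. Let $V_l=\nu_l^\perp$, let $\pi_l$ be the orthogonal projection onto $V_l$, and let $D_l=V_l\cap\mathbb B(0,3)$. Constants in $O(\cdot)$ depend only on $n$, $s$ and an upper bound for $\|N^{-1}\|$.

**Definition 2.1.** (Problem classes) For a $C^s$ function $h:D_l\to\mathbb R$, let $\|h\|_s$ be the largest operator norm on $D_l$ of its derivatives of orders $0,\dots,s$.

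Suppose $h$ has a bounded holomorphic extension to the open ball of radius 4 in the complexification of $V_l$. Then $\|h\|_\omega$ is the larger of $\|h\|_4$ and the supremum of the modulus of this extension.

For $s\in\{2,3,\dots\}\cup\{\omega\}$, the class $\mathcal F_s(\gamma)$ consists of all $f=(f_1,\dots,f_n)$ with $\|f_l\|_s\le\gamma$ for every $l$. The sets of the problem $f$ are
$$K_l(f)=\{u+f_l(u)\nu_l:\ u\in D_l\}.$$

**Remark 2.2.** (On the normalization) Suppose $n$ hypersurfaces of class $C^s$, or analytic ones, meet at a point with independent normals. Choose the $\nu_l$ close to these normals, magnify the picture, and put the origin close to the point. For any given $\gamma>0$, this brings the local pieces of the hypersurfaces into $\mathcal F_s(\gamma)$. So a small $\gamma$ expresses the usual assumption of a good starting point. The angles between the hypersurfaces are arbitrary.

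**Lemma 2.3.** (Solutions and projections) *There is $\gamma_0\in(0,1)$ such that the following hold whenever $\gamma\le\gamma_0$ and $f,\tilde f\in\mathcal F_2(\gamma)$.*

*(a) The sets $K_l(f)$ have exactly one common point $x^*(f)$. It lies in $\mathbb B(0,1)$ and has norm $O(\gamma)$.*

*(b) If $\rho\in\mathbb R^n$ has entries $\rho_l=(\tilde f_l-f_l)(\pi_lx^*(f))$, then*
$$x^*(\tilde f)-x^*(f)=N^{-1}\rho+O(\gamma\|\rho\|).$$

*(c) Each $z\in\mathbb B(0,1)$ has a unique projection $u+f_l(u)\nu_l$ onto $K_l(f)$. The point $u$ is the only solution in $D_l$ of*
$$u-\pi_lz=\big(\langle\nu_l,z\rangle-f_l(u)\big)\nabla f_l(u). \tag{2.1}$$

*Proof.* The common points are the fixed points of $\Phi_f(x)=N^{-1}(f_l(\pi_lx))_{l=1}^n$. The values and the Lipschitz constant of $\Phi_f$ are $O(\gamma)$, so the contraction principle gives (a).

Put $\Delta=x^*(\tilde f)-x^*(f)$. Then
$$\Delta-N^{-1}\rho=\Phi_{\tilde f}(x^*(\tilde f))-\Phi_{\tilde f}(x^*(f))=O(\gamma\|\Delta\|),$$
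which gives (b).

For (c), consider $\|u-\pi_lz\|^2+(f_l(u)-\langle\nu_l,z\rangle)^2$ as a function of $u\in D_l$. Its Hessian is at least $2(1-\gamma-\gamma^2)I$, so it is strictly convex. It is at least 4 on the boundary of $D_l$, and less than 4 at $\pi_lz$. Its minimizer is therefore its only critical point, and (2.1) is the critical point equation. ∎

We call $u$ the *base point* of the projection. Equation (2.1) has two consequences.

- If $z\notin K_l(f)$, the scalar factor in (2.1) is nonzero. The projection then reveals $u$, $f_l(u)$ and $\nabla f_l(u)$.
- If $\tilde f_l$ and $f_l$ have the same value and gradient at $u$, then $z$ has the same projection onto $K_l(\tilde f)$ and $K_l(f)$.

**Definition 2.4.** (Projection methods) A *projection method* is a deterministic rule that works in steps $k=0,1,\dots$. At step $k$, it uses all earlier answers to choose an estimate $x_k\in\mathbb R^n$, a set $S_k\subset\{1,\dots,n\}$, and points $z_{k,l}\in\mathbb B(0,1)$ for $l\in S_k$. It then receives the answers $P_{K_l(f)}(z_{k,l})$. The rule may depend on $N$, $s$ and $\gamma$.

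It is a *mass projection method* if $S_k=\{1,\dots,n\}$ for all $k$. It is *sequential* if $|S_k|=1$ for all $k$. A *sweep* consists of $n$ projections, that is, one step in the first case and $n$ steps in the second.

The iteration in [P15, Remark 3.2] is the mass projection method with $z_{k,l}=x_k$ that intersects the latest hyperplanes. Any grouping of projections into blocks, as in [P15, Algorithm 3.1], can be simulated by a sequential method.

**Definition 2.5.** (Optimal order) A method *has order* $t>1$ on $\mathcal F_s(\gamma)$ if the following holds for each $f$ in this class. There is $a>0$ such that, for all large $k$, the estimate after $k$ sweeps is within $\exp(-at^k)$ of $x^*(f)$.

We let $\operatorname{ord}_{\rm mass}(n,s)$ be the supremum of the orders of mass projection methods on $\mathcal F_s(\gamma)$, over all $\gamma\in(0,\gamma_0]$. We define $\operatorname{ord}_{\rm seq}(n,s)$ in the same way for sequential methods.

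Decreasing $\gamma_0$ does not change these numbers. They are nondecreasing in $s$, and by the Cauchy estimates they are largest for $s=\omega$. Our bounds on them hold for every $N$.

## 3. A mass projection algorithm of order above two

We replace each tangent hyperplane by a quadric. For $u\in D_l$ and a symmetric operator $H$ on $V_l$, define the model
$$Q_l[u,H](v)=f_l(u)+\langle\nabla f_l(u),v-u\rangle+\tfrac12\langle H(v-u),v-u\rangle .$$

The operator $H$ is computed from $n$ base points $u_k,u_{k-1},\dots,u_{k-d}$ on the same set. Write $u_{k-a}=u_k+r_a\xi_a$, where $r_a>0$ and $\|\xi_a\|=1$. If $\xi_1,\dots,\xi_d$ form a basis of $V_l$, define $H$ by
$$\langle H\xi_a,\xi_b\rangle=\frac{\langle\nabla f_l(u_{k-a})-\nabla f_l(u_k),\xi_b\rangle}{r_a}\qquad(a\le b\le d,\ a<d), \tag{3.1}$$
$$\langle H\xi_d,\xi_d\rangle=\frac{6\big(f_l(u_{k-d})-f_l(u_k)\big)}{r_d^2}-\frac{\langle4\nabla f_l(u_k)+2\nabla f_l(u_{k-d}),\xi_d\rangle}{r_d}. \tag{3.2}$$

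By symmetry, the oldest and least accurate point is needed for only one entry. That entry is a second derivative along a segment, so cubic Hermite interpolation recovers it with an extra order of accuracy. This use of function values is familiar from modified secant equations [ZDC99].

**Algorithm 3.1.** (Mass projection with quadrics) Let $s\in\{2,3,4\}$, $R=28n$ and $\epsilon_k=(2R)^{-\tau_s^k}$. For each $l$, let $w_{0,l},w_{1,l},\dots$ run cyclically through an orthonormal basis of $V_l$.

01 Set $x_0=\dots=x_d=0$.
02 For $k=0,1,\dots$
03 &emsp;For each $l$, project $z_{k,l}=x_k+R\epsilon_kw_{k,l}+3\epsilon_k\nu_l$ onto $K_l$, with base point $u_{k,l}$.
04 &emsp;If $k\ge d$, then
05 &emsp;&emsp;for each $l$, find $H$ from (3.1)–(3.2) and set $m_l=Q_l[u_{k,l},H]$;
06 &emsp;&emsp;set $x_{k+1}=x^*(m)$, where $m=(m_1,\dots,m_n)$.
07 end for

**Theorem 3.2.** (Order $\tau_s$ is attained) *Let $s\in\{2,3,4\}$. If $\gamma$ is small enough, then Algorithm 3.1 is well defined for every $f\in\mathcal F_s(\gamma)$, and*
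$$\|x_k-x^*(f)\|\le(56n)^{-\tau_s^k}\qquad\text{for all }k\ge0.$$

*Proof.* Write $x^*=x^*(f)$. By (1.1),
$$\epsilon_{k+1}\le\epsilon_k^2\quad(k\ge0),\qquad \epsilon_{k+1}=\epsilon_k^2\,\epsilon_{k-d}^{\,s-2}\quad(k\ge d). \tag{3.3}$$
For small $\gamma$, Lemma 2.3(a) gives $\|x^*\|\le\epsilon_d$. The conclusion thus holds up to index $d$. Suppose it holds up to some $k\ge d$. Fix $l$, omit it from the subscripts of $z$, $u$ and $w$, and put $u^*=\pi_lx^*$.

Let $j\le k$. Then $\|z_j\|\le(R+5)\epsilon_0\le1$. If $(R+1)\gamma\le1$, we also have
$$\epsilon_j\le\langle\nu_l,z_j\rangle-f_l(\pi_lz_j)\le5\epsilon_j .$$
So $z_j\notin K_l$, and the gradient at $u_j$ is available. Moreover $\operatorname{dist}(z_j,K_l)\le5\epsilon_j$, which gives
$$\|u_j-u^*-R\epsilon_jw_j\|\le6\epsilon_j .$$

For $j<k$, we have $(R+6)\epsilon_k\le\epsilon_j$, and hence $\|u_j-u_k-R\epsilon_jw_j\|\le7\epsilon_j$. It follows that
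$$r_a=O(\epsilon_{k-a}),\qquad\|\xi_a-w_{k-a}\|\le\frac{14}R=\frac1{2n}.$$
The vectors $w_{k-1},\dots,w_{k-d}$ are orthonormal. The matrix with columns $\xi_a$ therefore has smallest singular value at least $1/2$, and $H$ is well defined.

**Claim:** $E=H-\nabla^2f_l(u_k)$ satisfies $\|E\|=O(\gamma\epsilon_{k-d}^{\,s-2})$.

It suffices to bound the numbers $\langle E\xi_a,\xi_b\rangle$. For $s=2$, Taylor's formula shows that the right sides of (3.1) and (3.2) are $O(\gamma)$, which is enough.

Let $s\in\{3,4\}$. The error in (3.1) is $O(\gamma r_a)$. Since $a<d$, this is $O(\gamma\epsilon_{k-d+1})=O(\gamma\epsilon_{k-d}^2)$.

For (3.2), put $\phi(r)=f_l(u_k+r\xi_d)$. The right side equals $\phi''(0)$ whenever $\phi$ is a polynomial of degree at most 3, as one checks on $1,r,r^2,r^3$. Subtracting the Taylor polynomial of degree $s-1$ shows that the error is $O(\gamma r_d^{s-2})$. This proves the claim.

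In particular $\|m_l\|_2=O(\gamma)$, so $x^*(m)$ is defined for small $\gamma$. Since $\|u^*-u_k\|=O(\epsilon_k)$, the claim and (3.3) give
$$|(m_l-f_l)(u^*)|=O\big(\gamma\epsilon_k^2\epsilon_{k-d}^{\,s-2}+\gamma\epsilon_k^{\min(s,3)}\big)=O(\gamma\epsilon_{k+1}).$$
Lemma 2.3(b) now gives $\|x_{k+1}-x^*\|=O(\gamma\epsilon_{k+1})$. The constant does not depend on $k$ or $f$, so the induction closes when $\gamma$ is small. ∎

**Remark 3.3.** (On line 06) Intersecting the quadrics requires no projections. Two Newton steps from $x_k$ find $x^*(m)$ to within $O(\gamma\epsilon_k^4)$. Since $\tau_s<3$, this accuracy suffices for the proof.

## 4. Construction of hard problems

In this section, we build a problem while a given method runs. Each step adds small functions that vanish, together with their gradients, at all earlier base points. This scheme is due to [BWW73] in one variable.

The additional ingredient is that we keep the solution away from the *affine hull* of the recent base points. One squared affine function then hides up to $n-1$ projections at once. We can do this because the base point on $K_l$ depends only on $f_l$, while perturbing the other sets moves the solution along $K_l$.

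**Lemma 4.1.** (Moving the solution off affine hulls) *Let $\kappa=1/(6n^2)$. After decreasing $\gamma_0$, there is a constant $C_0\ge1$ with the following property.*

*Let $1\le q\le d$, let $I\subset\{1,\dots,n\}$ have $q+1$ elements, and let $\epsilon>0$. Let $f\in\mathcal F_2(\gamma_0)$ and $p=x^*(f)$. For $i\in I$, let $h_i$ satisfy $h_i(\pi_ip)=\epsilon$. For $\alpha\in[-1,1]^I$, obtain $f^\alpha$ by adding $\alpha_ih_i$ to $f_i$ for each $i\in I$, and assume that every $f^\alpha$ lies in $\mathcal F_2(\gamma_0)$.*

*Let $x\in\mathbb R^n$ and $S\subset\{1,\dots,n\}$. For $l\in S$, let $z_l\in\mathbb B(0,1)$, and let $Z_l\subset V_l$ have at most $q-1$ points. Let $L_l^\alpha$ be the affine hull of $Z_l$ and the base point of $z_l$ on $K_l(f^\alpha)$.*

*Then for some $\alpha$, the point $p'=x^*(f^\alpha)$ satisfies*
$$\|p'-p\|\le C_0\epsilon,\qquad\|p'-x\|\ge2\kappa\epsilon,\qquad\operatorname{dist}(\pi_lp',L_l^\alpha)\ge2\kappa\epsilon\quad(l\in S).$$

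*Proof.* Let $b_1,\dots,b_n$ be the columns of $N^{-1}$, and put $\hat p=p+\epsilon\sum_{i\in I}\alpha_ib_i$. By Lemma 2.3(b), $\|p'-\hat p\|\le\kappa\epsilon$ if $\gamma_0$ is small. This gives the first inequality for every $\alpha$. It remains to obtain the other inequalities for $\hat p$, with $3\kappa$ in place of $2\kappa$.

Choose $\alpha$ uniformly at random. For $i\in I$, the number $\langle\nu_i,\hat p-x\rangle$ is affine in $\alpha_i$ with slope $\epsilon$. So $\|\hat p-x\|<3\kappa\epsilon$ has probability at most $3\kappa$.

Fix $l\in S$, and condition on $\alpha_l$ if $l\in I$. Then $L=L_l^\alpha$ is fixed, and has dimension at most $q-1$. Choose $I'\subset I\setminus\{l\}$ with $q$ elements. The vectors $b_i$, $i\in I'$, span a $q$-dimensional subspace of $V_l$. This subspace contains a unit vector $w$ orthogonal to the directions of $L$. We have $w=\sum_{i\in I'}\langle\nu_i,w\rangle b_i$, so
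$$1=\sum_{i\in I'}\langle\nu_i,w\rangle\langle b_i,w\rangle .$$
Hence $|\langle b_i,w\rangle|\ge1/n$ for some $i\in I'$.

For a fixed $u\in L$, we have $\operatorname{dist}(\pi_l\hat p,L)\ge|\langle w,\hat p-u\rangle|$. The inner product is affine in $\alpha_i$, with slope of size at least $\epsilon/n$. So $\operatorname{dist}(\pi_l\hat p,L)<3\kappa\epsilon$ has probability at most $3\kappa n$.

The total probability of failure is at most $3\kappa(n^2+1)<1$. ∎

Put $\theta=\kappa/(2C_0)$.

**Algorithm 4.2.** (Resisting a method) Fix a projection method, a class $\mathcal F_s(\gamma)$ with $\gamma\le\gamma_0$, and $q\in\{1,\dots,d\}$. Set $f^0=0$. For $k=0,1,\dots$, do the following.

**Step 1:** Put $p_k=x^*(f^k)$. Obtain $x_k$, $S_k$ and the points $z_{k,l}$ from the method.

**Step 2:** Choose $\epsilon_k>0$, with $\epsilon_k\le\theta\epsilon_{k-1}$ if $k\ge1$. Call an index $l$ *free* if there is a function $h_l$ with
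$$\|h_l\|_s\le2^{-k-1}\gamma,\qquad h_l(\pi_lp_k)=\epsilon_k,$$
whose value and gradient vanish at all earlier base points on $K_l$. Choose a set $I$ of $q+1$ free indices. If there is no such set, stop.

**Step 3:** Apply Lemma 4.1 to $f^k$, $\epsilon_k$, these functions and the choices of the method. Take for $Z_l$ the latest $q-1$ base points on $K_l$, or all of them if there are fewer. Put $f^{k+1}=f^\alpha$ and $L_{k,l}=L_l^\alpha$.

**Step 4:** Give the method the projections onto the sets $K_l(f^{k+1})$, $l\in S_k$.

The norm bounds in Step 2 sum to $\gamma$. Every problem that occurs in Step 3 therefore lies in $\mathcal F_s(\gamma)$.

**Lemma 4.3.** (Outcome of the construction) *(a) If Algorithm 4.2 has produced $f^k$, then for all $j<k$ and $l\in S_j$,*
$$\|p_k-x_j\|\ge\kappa\epsilon_j,\qquad\operatorname{dist}(\pi_lp_k,L_{j,l})\ge\kappa\epsilon_j. \tag{4.1}$$

*(b) If it never stops, there is $f\in\mathcal F_s(\gamma)$ on which the method satisfies $\|x_k-x^*(f)\|\ge\kappa\epsilon_k$ for all $k$.*

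*Proof.* The point $p_{j+1}$ satisfies (4.1) with $2\kappa$ in place of $\kappa$. Also
$$\|p_k-p_{j+1}\|\le C_0\epsilon_j(\theta+\theta^2+\cdots)\le\kappa\epsilon_j .$$
This proves (a).

In (b), the problems $f^k$ converge in the norm $\|\cdot\|_s$ to some $f\in\mathcal F_s(\gamma)$. By Lemma 2.3(b), $p_k\to x^*(f)$. At the base points of step $k$, the values and gradients of $f$ equal those of $f^{k+1}$. By Lemma 2.3(c), all the answers are correct for $f$. The method is deterministic, so on $f$ it produces the same estimates. Passing to the limit in (4.1) gives (b). ∎

**Lemma 4.4.** (Tests for a free index) *There is $c>0$, depending only on $n$ and $s$, such that the following hold at step $k$.*

*(a) Let $s=\omega$. Let $j_0>j_1>\cdots$ be the steps $j<k$ with $l\in S_j$, and let $J=\{j_0,j_q,j_{2q},\dots\}$. Then $l$ is free if*
$$\epsilon_k\le c\gamma2^{-k}\prod_{j\in J}(\kappa\epsilon_j/7)^2. \tag{4.2}$$

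*(b) Let $s$ be finite, let $q=d$, and let the method be a mass projection method. Extend the sequence by any numbers with $1\ge\epsilon_{-n}\ge\dots\ge\epsilon_{-1}\ge\epsilon_0$. Then every index is free if*
$$\epsilon_k\le c\gamma2^{-k}(\kappa\epsilon_{k-1})^2(\kappa\epsilon_{k-n})^{s-2}. \tag{4.3}$$

*Proof.* Fix $l$ and put $v=\pi_lp_k$. For each $j<k$ with $l\in S_j$, (4.1) provides an affine function $\ell_j$ on $V_l$ such that
$$\|\nabla\ell_j\|=1,\qquad\ell_j=0\text{ on }L_{j,l},\qquad\ell_j(v)\ge\kappa\epsilon_j .$$
In each case we find a function $h$ with $\|h\|_s=O(1)$ whose value and gradient vanish at the earlier base points. We then take $h_l=\epsilon_kh/h(v)$.

(a) Let $h=\prod_{j\in J}(\ell_j/7)^2$, an empty product being 1. The sets $L_{j,l}$, $j\in J$, together contain all earlier base points on $K_l$. So $h$ vanishes as required.

Each $\ell_j$ has a zero in $D_l$, so $|\ell_j|\le7$ on the complex ball of radius 4. Thus $|h|\le1$ there. The Cauchy estimates give $\|h\|_\omega=O(1)$, whatever the size of $J$. Finally, $h(v)$ is at least the product in (4.2).

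(b) Let $\ell=\ell_{k-1}$. If $k=0$, take instead any affine $\ell$ with unit gradient and $\ell(v)=1$. Fix a smooth function $\chi$ with $\chi(0)=1$ and compact support in the open unit ball. Put $r=\kappa\epsilon_{k-n}$ and
$$h(u)=r^s\left(\frac{\ell(u)}{\max\{r,\ell(v)\}}\right)^2\chi\!\left(\frac{u-v}r\right).$$
In the variable $y=(u-v)/r$, the quotient inside the square is affine, with slope and value at 0 both at most 1. Since $r\le1$, we get $\|h\|_s=O(1)$.

The base points of the steps $j$ with $k-d\le j<k$ are zeros of $\ell$. By (4.1), those with $j\le k-n$ are at distance at least $r$ from $v$, so they lie outside the support of $h$. Finally,
$$h(v)=r^{s-2}\min\{r,\ell(v)\}^2\ge(\kappa\epsilon_{k-n})^{s-2}(\kappa\epsilon_{k-1})^2. \qquad∎$$

## 5. Lower bounds for mass projection

We can now prove the main result. The bound holds at every iteration on one fixed problem.

**Theorem 5.1.** (Limit of mass projection) *Let $s\in\{2,3,\dots\}\cup\{\omega\}$ and $0<\gamma\le\gamma_0$. For every mass projection method, there are $f\in\mathcal F_s(\gamma)$ and $A>0$ such that*
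$$\|x_k-x^*(f)\|\ge\exp(-A\tau_s^k)\qquad\text{for all }k\ge0 .$$

*Proof.* Write $\tau=\tau_s$, and let $B=\max\{7/\kappa,\,1/(c\gamma)\}$. Run Algorithm 4.2 with $q=d$ and
$$\epsilon_k=B^{k+n+3}\exp(-A\tau^k)\qquad(k\ge-n).$$
Choose $A$ so large that $\epsilon_{-n}\le\min\{1,c\gamma\}$ and $\epsilon_{k+1}\le\theta\epsilon_k$ for all $k\ge-n$. The choice of $B$ gives
$$\kappa\epsilon_j/7\ge B^{j+n+2}\exp(-A\tau^j)\qquad(j\ge-n), \tag{5.1}$$
$$c\gamma2^{-k}B^{2(k+n+1)}\exp(-A\tau^k)\ge\epsilon_k\qquad(k\ge0). \tag{5.2}$$
We check that all $n$ indices are free at every step.

Suppose $s$ is finite. By (1.1), $2\tau^{k-1}+(s-2)\tau^{k-n}=\tau^k$. So (5.1) gives
$$(\kappa\epsilon_{k-1})^2(\kappa\epsilon_{k-n})^{s-2}\ge B^{2(k+n+1)}\exp(-A\tau^k).$$
Together with (5.2), this proves (4.3).

Suppose $s=\omega$. For $k=0$, (4.2) is the inequality $\epsilon_0\le c\gamma$. For $k\ge1$, the set $J$ consists of the nonnegative numbers among $k-1,\ k-1-d,\ k-1-2d,\dots$. Equation (1.1) says that $1-\tau^{-d}=2/\tau$. Hence
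$$2\sum_{j\in J}\tau^j\le\frac{2\tau^{k-1}}{1-\tau^{-d}}=\tau^k .$$
Since $k-1\in J$, (5.1) shows that the product in (4.2) is at least $B^{2(k+n+1)}\exp(-A\tau^k)$. So (4.2) follows from (5.2).

The construction therefore never stops. Lemma 4.3(b) and (5.1) finish the proof. ∎

**Corollary 5.2.** (Optimal order of mass projection) *For $s\in\{2,3,4\}$,*
$$\operatorname{ord}_{\rm mass}(n,s)=\tau_s .$$
*For $s\ge5$ and for $s=\omega$,*
$$\tau_4\le\operatorname{ord}_{\rm mass}(n,s)\le\tau_\omega\le\tau_4+8\cdot4^{-n}.$$
*In particular, $\operatorname{ord}_{\rm mass}(n,\omega)=2+(4+o(1))2^{-n}$ as $n\to\infty$.*

*Proof.* Theorems 3.2 and 5.1 and monotonicity in $s$ give the equality and the bounds $\tau_4$ and $\tau_\omega$. The function $g(t)=t^{n-1}(t-2)$ has derivative at least $2^{n-1}$ on $[2,\infty)$, and
$$g(\tau_\omega)-g(\tau_4)=\tau_\omega-2=\tau_\omega^{2-n}\le2^{2-n}. \tag{5.3}$$
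Hence $\tau_\omega-\tau_4\le2^{3-2n}$. Also, (5.3) implies $(\tau_\omega/2)^{n}\to1$, so $\tau_\omega-2=(4+o(1))2^{-n}$. ∎

**Remark 5.3.** (Tangent hyperplanes) Algorithm 4.2 preserves the gradient at every base point. Theorem 5.1, and Theorem 6.1 below, thus remain true if each answer includes the tangent hyperplane at the projection, even when the projected point already lies in the set.

## 6. One projection at a time

A sequential method can use each answer before choosing the next projection. It can also visit some sets more often than others. We first show that its order per sweep still cannot stay above two as $n$ grows.

**Theorem 6.1.** (Limit of sequential methods) *Let $1\le q\le n-1$, $\sigma=2+2^{2-q}$ and $0<\gamma\le\gamma_0$. For every sequential method, there are $f\in\mathcal F_\omega(\gamma)$ and $A>0$ such that*
$$\|x_k-x^*(f)\|\ge\exp\!\big(-2A(k+1)\sigma^{k/(n-q)}\big)\qquad\text{for all }k\ge0 .$$
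*Consequently, $\operatorname{ord}_{\rm seq}(n,\omega)\le2+2(\ln n)/n+C/n$ for an absolute constant $C$.*

*Proof.* We let the numbers $\epsilon_k$ in Algorithm 4.2 depend on the sets that the method has visited. Give each index a level $F_l(k)$, starting from $F_l(0)=A$. Let $M_k$ be the $(q+1)$-st smallest level at step $k$, and put
$$G_k=\max\{M_k,\,A(k+1)\},\qquad\epsilon_k=\theta^ke^{-G_k}.$$
If $S_k=\{l\}$, set $F_l(k+1)=\sigma\max\{F_l(k),G_k\}$ and leave the other levels unchanged. The sequence $G_k$ is nondecreasing, so $\epsilon_{k+1}\le\theta\epsilon_k$.

**Claim 1:** If $A$ is large enough, every index $l$ with $F_l(k)\le G_k$ is free at step $k$.

In the notation of Lemma 4.4(a), the update rule gives $F_l(k)\ge\sigma^{a+1}G_{j_a}$. Hence
$$2\sum_{j\in J}G_j\le\lambda G_k,\qquad\text{where }\lambda=\frac2{\sigma-\sigma^{1-q}} .$$
Here $\lambda<1$, because $\sigma^{1-q}\le2^{1-q}<\sigma-2$.

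Choose $C_1$, depending also on $\gamma$, so that $\kappa\theta^j/7$ and $c\gamma2^{-j}$ are both at least $e^{-C_1(j+1)}$ for all $j\ge0$. Since $j+1\le G_j/A$, the right side of (4.2) is at least
$$\exp\Big(-\Big[\frac{C_1}A+\Big(1+\frac{C_1}A\Big)\lambda\Big]G_k\Big).$$
Take $A\ge C_1$ so large that the bracket is at most 1. Then (4.2) holds, which proves Claim 1.

At least $q+1$ indices are therefore free at each step. Lemma 4.3(b) gives a problem with $\|x_k-x^*(f)\|\ge\kappa\epsilon_k\ge e^{-2G_k}$.

**Claim 2:** $G_k\le A(k+1)\sigma^{k/(n-q)}$.

Consider
$$\Psi(F,G)=\sum_{l=1}^n\ln\max\{F_l,G\}-q\ln G .$$
Initially $\Psi=(n-q)\ln A$. We pass from $(F(k),G_k)$ to $(F(k+1),G_{k+1})$ in three stages.

1. Updating the levels increases $\Psi$ by $\ln\sigma$.
2. Raising $G$ to $\max\{G_k,M_{k+1}\}$ does not increase $\Psi$, because at most $q$ levels lie below $G$ during this change.
3. Raising $G$ further to $G_{k+1}$ multiplies it by at most $\frac{k+2}{k+1}$. This increases $\Psi$ by at most $(n-q)\ln\frac{k+2}{k+1}$.

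Summing over the steps gives
$$(n-q)\ln G_k\le\Psi(F(k),G_k)\le(n-q)\ln\big(A(k+1)\big)+k\ln\sigma .$$
This proves Claim 2 and the error bound.

It follows that $\operatorname{ord}_{\rm seq}(n,\omega)\le\sigma^{n/(n-q)}$. For $q=\lceil\log_2n\rceil$, the logarithm of this bound is $\ln2+(\ln n)/n$, up to an absolute constant times $1/n$. This gives the last statement. ∎

Unlike the gain in Corollary 5.2, the gain of a sequential method need not be exponentially small. In a cyclic order, most of the error comes from the set that has waited longest. The error therefore points nearly along the curve in which the other sets meet. Successive base points on one set are then nearly collinear with the solution, and a single secant captures the curvature that matters.

For $\xi,y\in V_l$, we use the symmetric secant formula of Powell [Pow70]:
$$H(\xi,y)=\frac{y\xi^T+\xi y^T}{\|\xi\|^2}-\frac{\langle y,\xi\rangle\,\xi\xi^T}{\|\xi\|^4},\qquad H(0,0)=0 .$$
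It satisfies $H(\xi,y)\xi=y$. For $\xi\neq0$, its norm is at most $3\|y\|/\|\xi\|$.

**Algorithm 6.2.** (Cyclic projections with one secant) Let $T=2+(\ln2)/n$ and $t=T^{1/n}$. For $k\in\mathbb Z$, let $\epsilon_k=(\gamma_0/6)^{t^k}$ and $l(k)=1+(k\bmod n)$.

01 Set $m=(0,\dots,0)$.
02 For $k=0,1,\dots$, with $l=l(k)$
03 &emsp;Set $x_k=x^*(m)$.
04 &emsp;Obtain $\tilde m$ from $m$ by adding the constant $3\epsilon_k$ to $m_l$.
05 &emsp;Project $z_k=x^*(\tilde m)$ onto $K_l$, with base point $u_k$.
06 &emsp;If $k\ge n$, then
07 &emsp;&emsp;set $\xi=u_{k-n}-u_k$ and $y=\nabla f_l(u_{k-n})-\nabla f_l(u_k)$;
08 &emsp;&emsp;replace $m_l$ by $Q_l[u_k,H(\xi,y)]$.
09 end for

**Theorem 6.3.** (A gain of order $1/n$) *Let $n\ge3$. If $\gamma$ is small enough, Algorithm 6.2 is well defined on $\mathcal F_3(\gamma)$ and satisfies $\|x_k-x^*(f)\|=O(\epsilon_k)$. Hence $\operatorname{ord}_{\rm seq}(n,3)\ge2+(\ln2)/n$.*

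*Proof.* For $n\ge3$, we have $T<9/4$ and $t<4/3$. Also $t-1\ge(\ln T)/n$, and $(\ln T)/T\ge(\ln2)/2$ because $2\le T\le4$. Therefore
$$t\le1+\frac1T,\qquad T\le2+\frac1T,\qquad T\le2+\frac{2(t-1)}T. \tag{6.1}$$

Write $x^*=x^*(f)$ and $u_i^*=\pi_ix^*$. Since $\|y\|\le\gamma\|\xi\|$, every model has $\|m_i\|_2=O(\gamma)$. So $m$ and $\tilde m$ lie in $\mathcal F_2(\gamma_0)$ for small $\gamma$, and $z_k\in\mathbb B(0,1)$.

We prove by induction that at the start of step $k$,
$$|(m_i-f_i)(u_i^*)|\le\epsilon_j,\quad\|\nabla(m_i-f_i)(u_i^*)\|\le\epsilon_{j-n}\qquad(i=l(j),\ k\le j<k+n). \tag{6.2}$$
By Lemma 2.3(b), this puts $x_k$ and $z_k$ within $O(\epsilon_k)$ of $x^*$, and so proves the theorem. For $k\le n$ the models are zero, and (6.2) holds if $\gamma\le\epsilon_{2n}$.

**Claim:** There are vectors $w_1,\dots,w_n$, depending only on $f$, with the following property. If (6.2) holds at step $k$ and $l=l(k)$, then $z_k\notin K_l$ and
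$$u_k-u_l^*=\alpha_kw_l+O(\epsilon_{k+1})\qquad\text{for some }\alpha_k\in[2\epsilon_k,4\epsilon_k]. \tag{6.3}$$

Put $\alpha_k=(\tilde m_l-f_l)(u_l^*)$, which lies in the stated interval. Then
$$\langle\nu_l,z_k\rangle-f_l(\pi_lz_k)=(\tilde m_l-f_l)(\pi_lz_k)=\alpha_k+O(\gamma\epsilon_k)>0,$$
so $z_k\notin K_l$.

Let $a_i=\nabla f_i(u_i^*)$. Subtract the equations $\langle\nu_i,x^*\rangle=f_i(u_i^*)$ from $\langle\nu_i,z_k\rangle=\tilde m_i(\pi_iz_k)$. Using (6.2), we get
$$\langle\nu_i-a_i,\,z_k-x^*\rangle=(\tilde m_i-f_i)(u_i^*)+O(\epsilon_k\epsilon_{k-n}).$$
By (6.1), $\epsilon_k\epsilon_{k-n}\le\epsilon_{k+1}$. The right side is thus $\alpha_k+O(\epsilon_{k+1})$ for $i=l$, and $O(\epsilon_{k+1})$ otherwise. The matrix with rows $\nu_i-a_i$ has a bounded inverse. If $b_l^*$ is the $l$-th column of that inverse, then
$$z_k-x^*=\alpha_kb_l^*+O(\epsilon_{k+1}).$$
Since $x^*\in K_l$, we have $\|u_k-u_l^*\|\le2\|z_k-x^*\|=O(\epsilon_k)$. Linearizing (2.1) gives
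$$(I+a_la_l^T)(u_k-u_l^*)=(\pi_l+a_l\nu_l^T)(z_k-x^*)+O(\epsilon_k^2).$$
This proves the claim, with $w_l=(I+a_la_l^T)^{-1}(\pi_l+a_l\nu_l^T)b_l^*$.

Now let $k\ge n$, and suppose (6.2) holds up to step $k$. Put $v=u_l^*-u_k$. By (6.3) at steps $k-n$ and $k$,
$$\xi=\alpha_{k-n}w_l+O(\epsilon_{k-n+1}),\qquad v=-\alpha_kw_l+O(\epsilon_{k+1}).$$
Thus $v=\mu\xi+r$, where $\mu=-\alpha_k/\alpha_{k-n}=O(\epsilon_k/\epsilon_{k-n})$ and
$$\|r\|=O\Big(\epsilon_{k+1}+\frac{\epsilon_k\epsilon_{k-n+1}}{\epsilon_{k-n}}\Big)=O\big(\epsilon_k^{1+(t-1)/T}\big).$$

The symmetric operator $E=H(\xi,y)-\nabla^2f_l(u_k)$ satisfies $\|E\|\le4\gamma$ and $\|E\xi\|\le\gamma\|\xi\|^2=O(\gamma\epsilon_{k-n}^2)$. Hence
$$\langle Ev,v\rangle=\mu\langle E\xi,v+r\rangle+\langle Er,r\rangle=O\big(\gamma\epsilon_k^{2+1/T}+\gamma\epsilon_k^{2+2(t-1)/T}\big).$$
By (6.1), this is $O(\gamma\epsilon_k^T)=O(\gamma\epsilon_{k+n})$.

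At $u_l^*$, the new model therefore has value error $\frac12\langle Ev,v\rangle+O(\gamma\epsilon_k^3)=O(\gamma\epsilon_{k+n})$. Its gradient error is $O(\gamma\epsilon_k)$. The other models are unchanged. For small $\gamma$, this gives (6.2) at step $k+1$. ∎

**Corollary 6.4.** (Sequential methods have higher order) *For $n\ge5$,*
$$\operatorname{ord}_{\rm seq}(n,3)>\operatorname{ord}_{\rm mass}(n,\omega).$$

*Proof.* For these $n$, we have $2^{2-n}<(\ln2)/n$. Apply (5.3), Corollary 5.2 and Theorem 6.3. ∎

## 7. Conclusion

Among deterministic local mass projection methods, order two is optimal for $C^2$ hypersurfaces. For smoother hypersurfaces, memory improves the order, but by an amount exponentially small in $n$. The last $n$ projections onto each set give the whole gain for $C^3$ and $C^4$ sets, and asymptotically the whole gain for analytic sets. In high dimension, more is gained by using each projection before choosing the next.

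Two gaps remain. We have located $\operatorname{ord}_{\rm mass}(n,\omega)$ only within the interval $[\tau_4,\tau_\omega]$. Our two bounds on the gain of sequential methods differ by a factor of order $\ln n$.
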